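# Fair Representation without the Sensitive Attribute: The Price of Blindness for Unknown Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder that reads the sensitive attribute can make data fair by treating groups differently. Law and practice often require a *blind* encoder, which never reads it. We determine what this restriction costs when the downstream tasks are unknown. We prove that every perfectly fair representation can be replaced by one blind representation on which every predictor selects every group at $1\pm\varepsilon$ times the population rate. The loss grows by a bounded factor, simultaneously for all tasks that the data determines. For disjoint groups of mass at least $\gamma$, the optimal factor for classification is $\Theta(1/(\gamma\varepsilon))$, whatever the number of groups. For $m$ overlapping groups, the optimal factor for regression is $\Theta(\log(2m)/(\gamma\varepsilon^2))$. For classification it is the smaller of this and $\sqrt m/(\gamma\varepsilon)$, up to a logarithmic gap in one range of $m$. No bound depends on the dimension of the data or the number of tasks, and no labels are needed. The proofs turn the design of a blind encoder into a problem of selecting Lagrange multipliers stably.

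**Index Terms.** Fair Representation, Group Fairness, Disparate Treatment, Lipschitz Selection

## 1 Introduction

A data owner who sells a dataset seldom knows what it will be used to predict. Fair representation [2] offers protection in this situation. The owner releases an encoding whose distribution is nearly the same in all demographic groups, so that no user can select one group much more often than another.

Shen, Wong, and Kankanhalli [1] showed that such a representation guarantees much more. If it is fair and also discriminative for a task, then seven group fairness notions hold approximately on that task. Their encoder is blind: the sensitive attribute may be used to design it, but is not one of its inputs. This matters because the attribute is often missing at deployment, and using it may be unlawful [5].

Their theorem starts from a fair and discriminative representation and does not say when a blind one exists. The standard constructions [3], [4] are *aware*, meaning that they transport each group separately to a common distribution. We therefore ask whether a blind encoder can serve all the tasks that an aware encoder serves.

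It is tempting to guess the attribute and pass the guess to the aware encoder. This does not give fairness for the true attribute [6]. The two kinds of encoder work differently. An aware encoder can *move* the few members of a group who are in excess. A blind encoder can only *pool* individuals, and every pool must be balanced for all groups at once. We prove that pooling can nevertheless simulate moving, and we find the price.

Let there be $m$ groups, each of mass at least $\gamma$, and let $\varepsilon$ be the permitted relative deviation in selection rates. Our contributions are the following.

- **Classification.** If each person is in at most $k$ groups, blindness multiplies the error by $O(\sqrt k/(\gamma\varepsilon))$ for all tasks at once (Theorem 1). For disjoint groups, a factor $18/\gamma$ suffices to make every downstream predictor obey the four-fifths rule.
- **Regression and many groups.** A factor $O(\log(2m)/(\gamma\varepsilon^2))$ suffices for both classification error and excess squared loss, however the groups overlap (Theorem 2).
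- **Tightness.** We prove matching lower bounds (Theorem 3 and Table 1). In the parameters of [1], we obtain a square-root law. A perfectly fair aware representation that is $\beta_0$-discriminative yields a blind one with $\alpha+\beta\le2\sqrt{\beta_0}$, and $\alpha+\beta\ge\sqrt{\beta_0}$ can be forced (Theorem 4).
- **Additivity.** Fairness for several attributes costs at most a weighted sum of their separate costs. In particular, Wasserstein closeness of the groups can be turned into fairness against all predictors, with no dependence on dimension (Corollary 2).

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 prove the guarantees, and Section 6 proves their tightness. Section 7 draws consequences and Section 8 concludes.

## 2 Related Work

**Fair Representation for Unknown Tasks.** Shen et al. [1] bound downstream disparities in terms of fairness and discriminativeness. Lechner et al. [11] show that these goals can conflict across tasks. Neither work compares blind and aware encoders.

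**Blind and Aware Decisions.** Lipton et al. [5] show that blind classifiers can have worse trade-offs than aware ones. Hou and Zhang [7] quantify the statistical cost of blindness for one binary task. Divol and Gaucher [8] characterize optimal blind regression for two groups and leave more groups open. Generali Lince et al. [6] treat relaxed parity constraints, and Zhou and Mareček [9] compute blind repairs for two groups. The analysis in [8] splits the difference of the two group distributions into positive and negative parts, which is specific to two groups. In privacy, Basciftci et al. [10] show that access to the secret can strictly improve a release mechanism. We know of no earlier bound on the ratio of blind to aware loss that covers any number of groups and all tasks simultaneously.

**From Weak to Strong Fairness.** Dwork et al. [12] bound the bias of a Lipschitz map by the earthmover distance between groups. The Wasserstein mechanism [13] adds noise scaled to the $\infty$-Wasserstein distance, and Gitiaux and Rangwala [14] smooth representations with Gaussian noise. The distortion of isotropic noise grows with the dimension. Corollary 2 needs only the 1-Wasserstein distance and holds for every metric.

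**Stable Selection.** Our first selection rule is the perturbed leader of online learning [15]. Its analysis follows that of the Steiner point and its functional version [16]. Our second rule uses entropic regularization and local norms [18], at a position-dependent scale in the manner of Whitney extension. See [17] for the general theory of Lipschitz selection. The reduction of blind fairness to selection, and the resulting bounds, are the contribution of this paper.

## 3 Preliminary

### 3.1 Problem Formulation

**Notation.** The raw data $X$ takes values in a finite set $\mathcal X$. The sensitive attribute $S\in\{0,1\}^m$ records membership in $m$ groups. We assume

$$r_j=P(S_j=1)\ge\gamma>0,\qquad \sum_jS_j\le k .$$

Disjoint groups have $k=1$, and $k=m$ is always valid. For two complementary groups we treat $S$ as one bit.

A representation is the output of a randomized encoder with a finite alphabet. It is *aware* if the encoder reads $(X,S)$ and *blind* if it reads only $X$. A task is any target $Y$ jointly distributed with $(X,S)$. No bound below depends on the alphabet sizes, and Section 7.3 treats continuous data.

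**Problem Statement.** The owner knows the joint law of $(X,S,Z)$ for an aware representation $Z$ with alphabet $\mathcal Z$, and knows nothing about $Y$. The owner wants one blind representation $Z'$ that is nearly as fair as $Z$ and is accurate on every task on which both $X$ and $Z$ are accurate.

### 3.2 Representation Fairness and Discriminativeness

**Definition 1 (Fairness).** $Z$ is *$\alpha$-fair* if its laws in any two groups are within total variation distance $\alpha$. It is *$\varepsilon$-uniformly fair* if

$$|P(Z=z\mid S_j=1)-P(Z=z)|\le\varepsilon P(Z=z)\quad\text{for all }z,j.$$

It is *perfectly fair* if this holds with $\varepsilon=0$.

The first notion is that of [1]. The second is a ratio constraint as in [19], and it implies the first with $\alpha=\varepsilon$. It protects even very selective decisions. With $\varepsilon=1/9$, every predictor selects each group at no less than four fifths of the rate of any other.

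**Definition 2 (Loss).** For classification and regression tasks respectively,

$$\mathrm{err}(Y|Z)=\min_hP(h(Z)\ne Y),\qquad \mathrm{mse}(Y|Z)=\mathbb E\,(Y-\mathbb E[Y|Z])^2 .$$

A binary task is *balanced* if its labels are equally likely. For such a task, $Z$ is $\beta$-discriminative in the sense of [1] exactly when $2\,\mathrm{err}(Y|Z)\le\beta$.

**Definition 3 (Price of Blindness).** Fix $m,k,\gamma,\varepsilon$ and a loss. The price is the smallest $\Lambda$ with the following property. For every population and every perfectly fair aware $Z$, some $\varepsilon$-uniformly fair blind $Z'$ has at most $\Lambda$ times the loss of $Z$ on every task that is a function of $X$.

Our upper bounds also cover noisy tasks.

### 3.3 Group Fairness

The seven notions of [1] concern two complementary groups, a binary $Y$, a score $h(Z)\in[0,1]$, and a decision $\hat Y\sim\mathrm{Bern}(h(Z))$.

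- SP, DOpp, and DR are the absolute gaps between the groups in $P(\hat Y=1)$, $P(\hat Y=1\mid Y=1)$, and $P(\hat Y=1\mid Y=0)$.
- DPC and DNC are half the $\ell_1$ distance between the two groups' functions $t\mapsto P(Y=y,h(Z)=t\mid S)$, for $y=1$ and $y=0$.
- DOdds is the mean of DOpp and DR, and DC is the mean of DPC and DNC.

## 4 Guaranteeing Blind Fairness for Classification

**Theorem 1.** *Let $Z$ be any aware representation, let $\varepsilon>0$, and put*

$$\Lambda_1=\frac{\min\{2k,\ \pi\sqrt{2k}\}}{\gamma\varepsilon}.$$

*There is a blind representation $Z'$ with the following properties.*

*(a) If $Z$ is $\varepsilon_0$-uniformly fair, then $Z'$ is $(\varepsilon_0+\varepsilon)$-uniformly fair. If $Z$ is $\alpha$-fair, then $Z'$ is $(\alpha+\varepsilon)$-fair.*

*(b) For all classifiers $g$ on $\mathcal X$ and $h$ on $\mathcal Z$, there is a classifier $h'$ with*

$$P(h'(Z')\ne g(X))\le\Lambda_1\,P(h(Z)\ne g(X)).$$

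*Hence, for every classification task $Y$,*

$$\mathrm{err}(Y|Z')\le \mathrm{err}(Y|X)+\Lambda_1\big(\mathrm{err}(Y|X)+\mathrm{err}(Y|Z)\big).$$

We first reduce the theorem to a geometric problem and then solve that problem.

### 4.1 Reduction to Selection

Let $\Omega\supseteq\mathcal X$ be a finite output alphabet and let $U$ be a bounded random vector in $\mathbb R^m$. We express fairness as

$$\|\mathbb E[U\mid Z']\|_\infty\le1. \tag{1}$$

This constraint has one multiplier $\theta_\omega\in\mathbb R^m$ for each output $\omega\in\Omega$.

Fix such multipliers and a cost function $c$ on $\Omega\times\Omega$. A *selection* assigns a distribution $\lambda_x$ on $\Omega$ to each $x\in\Omega$. Its *mean multiplier* and its *slack* are

$$\vartheta(x)=\sum_\omega\lambda_x(\omega)\theta_\omega,\qquad \sigma(x)=\sum_\omega\lambda_x(\omega)\big(\|\theta_\omega\|_1-c(x,\omega)\big).$$

**Claim 1.** *Let $\mathcal C$ be a convex cone of cost functions containing $0$, and let $\Gamma$ be a linear functional of the cost. Suppose that for every $c\in\mathcal C$ and all multipliers, some selection satisfies*

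$$\mathbb E\big[\langle\vartheta(X),U\rangle-\sigma(X)\big]\le\Gamma(c). \tag{2}$$

*Then one blind $Z'$ satisfies (1) and has $\mathbb E\,c(X,Z')\le\Gamma(c)$ for all $c\in\mathcal C$.*

*Proof.* For a channel $K$ from $\mathcal X$ to $\Omega$, draw $Z'\sim K(\cdot|X)$ and set

$$L(K;c,\theta)=\mathbb E\big[c(X,Z')+\langle\theta_{Z'},U\rangle-\|\theta_{Z'}\|_1\big]-\Gamma(c).$$

For $K(\cdot|x)=\lambda_x$, inequality (2) says that $L\le0$.

The function $L$ is continuous, affine in $K$, and concave in $(c,\theta)$. Both variables range over convex sets, and the set of channels is compact. Under these conditions Sion's theorem [20] gives $\min_K\sup_{c,\theta}L=\sup_{c,\theta}\min_KL$. Hence one channel has $L\le0$ for all $(c,\theta)$.

Taking $\theta=0$ gives the cost bounds. Taking $c=0$, one multiplier equal to a signed coordinate vector, and the others zero gives (1). ∎

For Theorems 1 and 2 we use

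$$\Omega=\mathcal X\sqcup\mathcal Z,\qquad U_j=\frac{S_j-\mathbb E[S_j|Z]}{\varepsilon r_j}. \tag{3}$$

Since $\mathbb E[U|Z]=0$,

$$\mathbb E\langle\vartheta(X),U\rangle=\mathbb E\langle\vartheta(X)-\vartheta(Z),U\rangle. \tag{4}$$

We therefore need a selection whose mean multiplier varies slowly, although the given multipliers are arbitrary.

### 4.2 Selection by Perturbation

**Lemma 1.** *Let $c$ be a pseudometric, and let $w(u)$ be either $\|u\|_1$ or $\pi\|u\|_2$. For any multipliers there is a selection with $\sigma\ge0$ and*

$$\langle\vartheta(x)-\vartheta(z),u\rangle\le w(u)\,c(x,z)\quad\text{for all }x,z\in\Omega,\ u\in\mathbb R^m.$$

*Proof.* Let $v$ have independent coordinates with an even density $\rho$ on $[-1,1]$. Define

$$H_x(v)=\max_{\omega\in\Omega}\big[\langle v,\theta_\omega\rangle-c(x,\omega)\big].$$

Let $\lambda_x$ be the law of the maximizer, with ties broken in a fixed order. Using $\|\theta_\omega\|_1\ge\langle v,\theta_\omega\rangle$ and then the candidate $\omega=x$, we get

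$$\sigma(x)\ge\mathbb E H_x(v)\ge\mathbb E\langle v,\theta_x\rangle=0 .$$

The function $H_x$ is piecewise affine, and almost everywhere its gradient is the multiplier of the maximizer. Thus $\vartheta(x)-\vartheta(z)=\mathbb E\nabla G(v)$ for $G=H_x-H_z$. The triangle inequality gives $|G|\le c(x,z)$.

For the first choice of $w$, take $\rho$ uniform. Integrating over $v_j$,

$$|\mathbb E\,\partial_jG|=\tfrac12\big|\mathbb E\big[G|_{v_j=1}-G|_{v_j=-1}\big]\big|\le c(x,z).$$

For the second, take $\rho(t)=\cos^2(\pi t/2)$, the density of least Fisher information on the interval [21]. It vanishes at $\pm1$. Its score $\rho'/\rho$ has mean zero and second moment $\int_{-1}^1\pi^2\sin^2(\pi t/2)\,dt=\pi^2$. Integration by parts, Cauchy–Schwarz, and independence give

$$\mathbb E\langle\nabla G,u\rangle=-\mathbb E\Big[G(v)\sum_ju_j\frac{\rho'(v_j)}{\rho(v_j)}\Big]\le\pi\|u\|_2\,c(x,z).\qquad∎$$

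*Proof of Theorem 1.* The vector in (3) has $\|U\|_\infty\le1/(\gamma\varepsilon)$ and $\|U\|_1\le2k/(\gamma\varepsilon)$. Hence $\|U\|_2\le\sqrt{2k}/(\gamma\varepsilon)$.

By (4) and Lemma 1, condition (2) holds on the cone of all pseudometrics with $\Gamma(c)=\Lambda_1\mathbb E\,c(X,Z)$. Let $Z'$ be given by Claim 1.

For (a), the definition of $U_j$ gives

$$P(Z'=\omega\mid S_j=1)=\sum_zP(Z=z\mid S_j=1)\,P(Z'=\omega\mid Z=z)+\varepsilon\,\mathbb E\big[U_j\mathbf 1\{Z'=\omega\}\big].$$

The sum passes the law of $Z$ in group $j$ through a channel that does not depend on $j$. This preserves both notions of fairness. By (1), the last term is at most $\varepsilon P(Z'=\omega)$ in absolute value. Both statements follow.

For (b), let $h'$ equal $g$ on $\mathcal X$ and $h$ on $\mathcal Z$. Apply the cost bound to the pseudometric $c(\omega,\omega')=\mathbf 1\{h'(\omega)\ne h'(\omega')\}$. For the last inequality, take $g$ and $h$ optimal for $Y$ and use the union bound twice. ∎

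## 5 Guaranteeing Blind Fairness for Regression and Many Groups

The factor $\sqrt k$ is large when there are many intersecting groups. Theorem 1 also says little about very noisy tasks, where excess loss is the relevant quantity. The next theorem addresses both points.

**Theorem 2.** *Let $Z$ be aware and $\varepsilon_0$-uniformly fair with $\varepsilon_0\le1$, and let $0<\varepsilon\le1$. Put*

$$\Lambda_2=\frac{C\ln(2m)}{\gamma\varepsilon^2},$$

*where $C$ is an absolute constant. There is a blind, $(\varepsilon_0+\varepsilon)$-uniformly fair $Z'$ that satisfies Theorem 1(b) with $\Lambda_2$ in place of $\Lambda_1$. Moreover, for every square-integrable $Y$,*

$$\mathrm{mse}(Y|Z')-\mathrm{mse}(Y|X)\le\Lambda_2\,\mathbb E\big(\mathbb E[Y|Z]-\mathbb E[Y|X]\big)^2 .$$

*If $Y\perp S\mid X$, the right side equals $\Lambda_2\big(\mathrm{mse}(Y|Z)-\mathrm{mse}(Y|X)\big)$.*

Lemma 1 only kept the slack nonnegative. We now make it comparable to the size of the multiplier, so that it can absorb small fluctuations.

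For $a,b\ge0$ write $\Delta(a,b)=(a-b)^2/(a+b)$, with $\Delta(0,0)=0$. Note that $\Delta(a,b)\le a+b$.

**Lemma 2.** *Place the elements of $\Omega$ in a Euclidean space, not necessarily at distinct points, and let $c(x,z)=\|x-z\|^2$. For any multipliers there are a selection and vectors $y(x)\in\mathbb R_{\ge0}^{2m}$ with $\vartheta_j=y_j-y_{m+j}$ such that, for all $x,z$,*

$$\|y(z)\|_1\le64\,\sigma(x)+64\,c(x,z), \tag{5}$$

$$\chi(x,z):=\sum_{i=1}^{2m}\Delta\big(y_i(x),y_i(z)\big)\le1296\ln(2m)\,c(x,z). \tag{6}$$

*Proof.* Let $\theta_\omega^+$ and $\theta_\omega^-$ be the positive and negative parts of $\theta_\omega$. For a distribution $\lambda$ on $\Omega$, define

$$y_\lambda=\sum_\omega\lambda(\omega)(\theta_\omega^+,\theta_\omega^-),\quad t_\lambda=\|y_\lambda\|_1,\quad \mu_\lambda=\sum_\omega\lambda(\omega)\,\omega,\quad D_x(\lambda)=\sum_\omega\lambda(\omega)\|x-\omega\|^2 .$$

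All four are linear in $\lambda$. The slack of $\lambda$ at $x$ is $t_\lambda-D_x(\lambda)$.

*Step 1: a local scale.* Define $T_x\ge0$ by

$$\sqrt{T_x}=\max_\omega\Big(\sqrt{\|\theta_\omega\|_1}-2\|x-\omega\|\Big).$$

The function $x\mapsto\sqrt{T_x}$ is 2-Lipschitz. The point mass at $x$ has $t\le T_x$, and the point mass at a maximizer has $t\ge T_x$. Both have $D_x\le t/4$. Some mixture $\lambda^\circ$ of the two therefore has $t=T_x$ and $D_x\le T_x/4$.

*Step 2: the selection.* If $T_x=0$, then $\theta_x=0$, and we let $\lambda_x$ be the point mass at $x$. Otherwise put

$$\mathrm{KL}(a|b)=a\ln(a/b)-a+b\ge0,\qquad \kappa=\frac1{4\ln(2m)},$$

and let $\lambda_x$ maximize the continuous concave function

$$J_x(\lambda)=t_\lambda-D_x(\lambda)-\|\mu_\lambda-x\|^2-\mathrm{KL}(t_\lambda|T_x)-\kappa\sum_{i=1}^{2m}\mathrm{KL}\Big(y_{\lambda,i}\,\Big|\,\frac{T_x}{2m}\Big).$$

In both cases set $y(x)=y_{\lambda_x}$.

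At $\lambda^\circ$, Jensen's inequality gives $\|\mu-x\|^2\le T_x/4$. The first KL term vanishes there, and the sum of the others is at most $T_x\ln(2m)$. Thus $J_x(\lambda_x)\ge J_x(\lambda^\circ)\ge T_x/4$.

The value $J_x(\lambda)$ is at most the slack of $\lambda$. It is also at most $t_\lambda-\mathrm{KL}(t_\lambda|T_x)$, which is negative when $t_\lambda\ge e^2T_x$. Consequently,

$$\sigma(x)\ge T_x/4,\qquad\|y(x)\|_1\le8T_x. \tag{7}$$

These inequalities also hold when $T_x=0$. Since $T_z\le2T_x+8c(x,z)$, they imply (5).

*Step 3: stability.* Let $d=\|x-z\|$, and assume by symmetry that $T_x\ge T_z$. Write $t,\mu$ for the quantities at $\lambda_x$ and $t',\mu'$ for those at $\lambda_z$.

If $T_x\ge4T_z$, the Lipschitz property gives $T_x\le16d^2$. Then (7) gives $\chi\le t+t'\le10T_x\le160d^2$, which proves (6).

Suppose instead that $T_x<4T_z$, so both scales are positive. The inequality $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$ on $[-1,1]$ implies

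$$\mathrm{KL}(a|b)+\mathrm{KL}(a'|b)-2\,\mathrm{KL}\Big(\frac{a+a'}2\Big|\,b\Big)\ge\tfrac12\Delta(a,a').$$

Put $Q=\|\mu-\mu'\|^2+\Delta(t,t')+\kappa\chi$, and let $\bar\lambda$ be the midpoint of $\lambda_x$ and $\lambda_z$. Optimality of $\lambda_x$, the last display, and the parallelogram law give

$$J_x(\lambda_x)-J_x(\lambda_z)\ge2J_x(\bar\lambda)-J_x(\lambda_x)-J_x(\lambda_z)\ge Q/2 .$$

Likewise $J_z(\lambda_z)-J_z(\lambda_x)\ge Q/2$.

Let $\delta=\ln(T_x/T_z)$. Up to a term independent of $\lambda$,

$$J_x(\lambda)-J_z(\lambda)=4\langle x-z,\mu_\lambda\rangle+(1+\kappa)\,\delta\,t_\lambda .$$

Add the two optimality inequalities, and then use the AM–GM inequality with $(1+\kappa)^2\le2$:

$$\begin{aligned}Q&\le4\langle x-z,\mu-\mu'\rangle+(1+\kappa)\delta(t-t')\\&\le\|\mu-\mu'\|^2+4d^2+\Delta(t,t')+\tfrac12(t+t')\delta^2 .\end{aligned}$$

By (7), $t+t'\le40T_z$. Also

$$0\le\delta\le\frac{2(\sqrt{T_x}-\sqrt{T_z})}{\sqrt{T_z}}\le\frac{4d}{\sqrt{T_z}}.$$

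Therefore $\kappa\chi\le324d^2$, which is (6). ∎

*Proof of Theorem 2.* Use (3) and put $V=2/(\gamma\varepsilon^2)$. Then $|U_j|\le V$. Since $\mathbb E[S_j|Z]\le2r_j$, we also have $\mathbb E[U_j^2|Z]\le V$.

Let $\mathcal C$ consist of the costs $\|f(\omega)-f(\omega')\|^2$, where $f$ maps $\Omega$ to a Euclidean space. It is a convex cone, because such maps can be rescaled and concatenated. For $c\in\mathcal C$, take the selection of Lemma 2.

For $a,b\ge0$ and $\Delta=\Delta(a,b)$, we have $|a-b|^2\le\Delta\,(2b+|a-b|)$. Hence $|a-b|\le\Delta+\sqrt{2b\Delta}$. For $|u|\le V$, the AM–GM inequality then gives

$$|a-b|\,|u|\le33V\Delta+\frac{bu^2}{64V}.$$

Apply this with $a=y_i(X)$, $b=y_i(Z)$, and $u$ the corresponding coordinate of $U$. Sum over $i$ and take expectations, conditioning on $Z$ in the last term. By (4), (5), and (6),

$$\begin{aligned}\mathbb E\langle\vartheta(X),U\rangle&\le33V\,\mathbb E\chi(X,Z)+\tfrac1{64}\mathbb E\|y(Z)\|_1\\&\le\mathbb E\,\sigma(X)+\big(1+33\cdot1296\,V\ln(2m)\big)\,\mathbb E\,c(X,Z).\end{aligned}$$

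Claim 1 now gives a blind $Z'$ that satisfies (1) and

$$\mathbb E\|f(X)-f(Z')\|^2\le\Lambda_2\,\mathbb E\|f(X)-f(Z)\|^2\quad\text{for all }f. \tag{8}$$

Fairness follows as in Theorem 1(a). For classification, let $f$ be the one-hot encoding of the classifier $h'$ used in the proof of Theorem 1(b).

For regression, let $f(x)=\mathbb E[Y|X=x]$ on $\mathcal X$ and $f(z)=\mathbb E[Y|Z=z]$ on $\mathcal Z$. The residual $Y-f(X)$ is orthogonal to every function of $(X,Z')$. So the left side of (8) is the excess loss of the predictor $f(Z')$ over $\mathrm{mse}(Y|X)$. If $Y\perp S\mid X$, the same orthogonality holds for $(X,Z)$, which proves the last statement. ∎

## 6 Tightness of the Guarantees

### 6.1 Results on Uniform Fairness

**Theorem 3.** *Let $0<\varepsilon\le1/4$ and $0<\gamma\le1/2$, and allow $m$ groups to overlap arbitrarily.*

*(a) Let $\ell$ be the largest power of two not exceeding $\min\{m,1/(16\varepsilon^2)\}$. The price for classification is at least*

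$$\frac{\sqrt\ell\,\big(1+\lfloor\log_2(m/\ell)\rfloor\big)}{160\,\gamma\varepsilon}.$$

*(b) The price for regression is at least $(1+\lfloor\log_2m\rfloor)/(1280\,\gamma\varepsilon^2)$.*

*Proof.* Both parts use one construction. Its parameters are integers $\ell$ and $q$, a set $\mathcal H\subseteq\{\pm1\}^\ell$, and a number $p$ with $4\varepsilon\sqrt\ell\le p\le1$.

*The population.* Let $n=q\ell$. The data $X$ is uniform on $\{\pm1\}^n$ and is divided into blocks $X^{(1)},\dots,X^{(q)}$ of length $\ell$. There is a group for each vector

$$u=(s_1w,\dots,s_qw),\qquad w\in\mathcal H,\quad s\in\{\pm1\}^q,\quad s_1=1.$$

With probability $1-2\gamma$, independently of $X$, a person belongs to no group. Otherwise, draw a uniform index $I\in\{1,\dots,n\}$. With probability $p$, call the person *marked* and set $\xi=X_I$. With probability $1-p$, let $\xi$ be an independent uniform sign. The person belongs to group $u$ if $u_I\xi=1$. Then

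$$P(S_u=1\mid X)=\gamma\big(1+p\langle u,X\rangle/n\big), \tag{9}$$

so each group has mass $\gamma$. In both parts below there are at most $m$ groups, and we may repeat one to obtain exactly $m$.

*The aware representation.* Let $Z=X$, except that coordinate $I$ of a marked person is replaced by a fresh uniform sign. Conditionally on the case that occurred, and on $(I,\xi)$ when these are drawn, $Z$ is uniform. Hence $Z\perp S$. An aware encoder produces the same joint law by sampling $Z$ given $(X,S)$. For each $i$,

$$P(Z_i\ne X_i)=\gamma p/n .$$

*Blind representations.* Let $Z'$ be blind and $\varepsilon$-uniformly fair, and put $M=\mathbb E[X|Z']$. By (9), $|\langle u,M\rangle|\le\varepsilon n/p$ for every group $u$. Maximizing over the signs $s$ gives, for each $w\in\mathcal H$,

$$\frac1q\sum_{t=1}^q|\langle w,M^{(t)}\rangle|\le\frac{\varepsilon\ell}p\le\frac{\sqrt\ell}4 .$$

The variable $\langle w,X^{(t)}\rangle$ has second moment $\ell$ and fourth moment at most $3\ell^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{\ell/3}$. The triangle inequality and Jensen's inequality now give

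$$\frac1q\sum_{t=1}^q\mathbb E\langle w,X^{(t)}-M^{(t)}\rangle^2\ge\Big(\frac1{\sqrt3}-\frac14\Big)^2\ell\ge\frac\ell{10}. \tag{10}$$

*Part (a).* Let $\mathcal H$ be the rows of a Hadamard matrix of order $\ell$. Take $q=1+\lfloor\log_2(m/\ell)\rfloor$ and $p=4\varepsilon\sqrt\ell$. Averaging (10) over $w$ gives $\mathbb E\|X-M\|^2\ge n/10$.

Since $\mathbb E(X_i-M_i)^2\le4\,\mathrm{err}(X_i|Z')$, some task $Y=X_i$ has error at least $1/40$ under $Z'$. Its error under $Z$ is at most $\gamma p/n$. The ratio is at least $q\sqrt\ell/(160\gamma\varepsilon)$.

*Part (b).* Let $\mathcal H$ contain only the all-ones vector. Take $\ell=\lfloor1/(16\varepsilon^2)\rfloor\ge1/(32\varepsilon^2)$, $q=1+\lfloor\log_2m\rfloor$, and $p=1$.

By (10), the sum $Y$ of some block has $\mathrm{mse}(Y|Z')\ge\ell/10$. Summing the same block of $Z$ shows that $\mathrm{mse}(Y|Z)\le4\gamma/q$. The ratio is at least $q\ell/(40\gamma)$. ∎

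The case $m=1$ also gives lower bounds for any feasible number of disjoint groups. It suffices to divide the non-members at random among the other groups.

### 6.2 Results on Total Variation Fairness

The price is not an artifact of uniform fairness. It persists under the weaker definition of [1].

**Theorem 4 (Square-Root Law).** *Consider two complementary groups of equal mass and balanced tasks that are functions of $X$.*

*(a) Suppose a perfectly fair aware representation is $\beta_0$-discriminative for a family of tasks. For each $\alpha>0$, some blind representation is $\alpha$-fair and $(\beta_0/\alpha)$-discriminative for the whole family.*

*(b) For each even $n$ there is such an instance with $\beta_0=1/n^2$ in which every blind representation that is $\alpha$-fair and $\beta$-discriminative for the family has $\alpha+\beta\ge\sqrt{\beta_0}$. Yet each task alone admits a blind representation with $\alpha=\beta=0$.*

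*Proof.* For (a), repeat the proof of Theorem 1 with the scalar $U=(2S-1)/\alpha$ and the $\ell_1$ case of Lemma 1. Here $|U|=1/\alpha$, and (1) is exactly $\alpha$-uniform fairness.

For (b), let $X=(A,B,I)$ have independent coordinates, with $A,B$ uniform signs and $I$ uniform on $\{1,\dots,n\}$. Put $p=1/n$ and $P(S=1|X)=(1+pA)/2$. Define $Y_i=AB$ if $I=i$, and $Y_i=B$ otherwise. Each $Y_i$ is balanced and independent of $S$. For a known task, releasing $Y_i$ therefore gives $\alpha=\beta=0$.

The aware encoder releases $X$, but when $A=2S-1$ it flips $A$ with probability $p/(1+p)$. Its output is independent of $S$. A flip occurs with probability $p/2$, so each task has error at most $p/(2n)=\beta_0/2$.

Now let a blind representation predict each $Y_i$ with error at most $\beta/2$. Since $n$ is even, $\prod_iY_i=A$. The product $\tilde A$ of the predictions thus satisfies $\mathbb E[\tilde AA]\ge1-n\beta$. By blindness,

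$$\alpha\ge P(\tilde A=1\mid S=1)-P(\tilde A=1\mid S=0)=p\,\mathbb E[\tilde AA]\ge\frac1n-\beta .\qquad∎$$

## 7 Discussions on Blind Representation

### 7.1 Guaranteeing Group Fairness

Table 1 collects Theorems 1–3.

**Table 1. The price of blindness, for $\varepsilon\le1/4$ and $\gamma\le1/2$.**

| Task | Groups | Price |
|---|---|---|
| Classification | disjoint, any number | $\Theta\big(1/(\gamma\varepsilon)\big)$ |
| Classification | overlapping, $m\le\varepsilon^{-2}$ | $\Theta\big(\sqrt m/(\gamma\varepsilon)\big)$ |
| Classification | overlapping, $m\ge\varepsilon^{-3}$ | $\Theta\big(\log m/(\gamma\varepsilon^2)\big)$ |
| Regression | two complementary groups | $\Theta\big(1/(\gamma\varepsilon^2)\big)$ |
| Regression | overlapping, every $m$ | $\Theta\big(\log(2m)/(\gamma\varepsilon^2)\big)$ |

Two gaps remain. For classification with $\varepsilon^{-2}<m<\varepsilon^{-3}$, our bounds differ by a factor $O(\log(1/\varepsilon))$. For regression with $m$ disjoint groups, they differ by $O(\log m)$.

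Combining Theorem 1 with the principle of Shen et al. [1] extends their seven guarantees to a blind encoder, on every task for which both the data and the aware representation are discriminative.

**Corollary 1.** *Consider two complementary groups, an $\alpha$-fair aware $Z$, and the blind $Z'$ of Theorem 1. Let a binary task have positive rates $a,b\in(0,1)$ in the two groups, and suppose $\mathrm{err}(Y|X),\mathrm{err}(Y|Z)\le\eta$. Put*

$$\tau=\alpha+\varepsilon+\frac\eta\gamma\Big(1+\frac4{\gamma\varepsilon}\Big).$$

*Every predictor on $Z'$ has SP, DPC, DNC, and DC at most $\tau$. It has $\mathrm{DOpp}\le\tau/\max(a,b)$ and $\mathrm{DR}\le\tau/\max(1-a,1-b)$. For $\varepsilon=\sqrt\eta$ and fixed base rates, all seven notions are $O(\alpha+\sqrt\eta)$.*

*Proof.* The optimal predictor of $Y$ from $Z'$ has error at most $\eta(1+4/(\gamma\varepsilon))$. Its two group errors sum to at most $1/\gamma$ times this. Replacing $Y$ by that prediction shows that the two group laws of $(Z',Y)$ are within total variation distance $\tau$. This bounds SP and the three calibration notions.

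Let $\nu$ and $\nu'$ be the restrictions of these laws to $Y=1$, with masses $a\ge b$, say. Then

$$\sum_z\Big(\frac{\nu(z)}a-\frac{\nu'(z)}b\Big)_+\le\frac1a\sum_z\big(\nu(z)-\nu'(z)\big)_+\le\frac\tau a .$$

This bounds DOpp. The argument for DR is the same. ∎

Our proofs use only the joint law of $(X,S,Z)$, so any blind representation can take the place of $X$. For example, let $\tilde Z$ be the output of the aware encoder run on a guessed attribute, with the same internal randomness. Theorem 1 repairs $\tilde Z$ so that, for every classifier $h$, some $h'$ satisfies

$$P(h'(Z')\ne h(Z))\le(1+\Lambda_1)\,P(h(\tilde Z)\ne h(Z)).$$

The cost is thus controlled by how often a wrong guess changes the decision. This holds even for tasks that cannot be predicted accurately.

### 7.2 Combining and Strengthening Guarantees

**Corollary 2.** *Let $\varepsilon>0$.*

*(a) For each $j$, let $Z_j$ be a representation independent of the single attribute $S_j$. Some blind $Z'$ is $\varepsilon$-uniformly fair for all $m$ groups and satisfies, for every classification task that is a function of $X$,*

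$$\mathrm{err}(Y|Z')\le\sum_j\frac{\mathrm{err}(Y|Z_j)}{\varepsilon r_j}.$$

*(b) Let $d$ be any metric on $\mathcal X$, with 1-Wasserstein distance $W_1$. Let $P_X$ be the law of $X$ and $P_j$ its law in group $j$. Some blind, $\varepsilon$-uniformly fair $Z'$ with values in $\mathcal X$ satisfies*

$$\mathbb E\,d(X,Z')\le\frac1\varepsilon\sum_jW_1(P_j,P_X).$$

*Proof.* Take $U_j=(S_j-r_j)/(\varepsilon r_j)$, so that (1) is $\varepsilon$-uniform fairness. For a pseudometric $c$, the $\ell_1$ case of Lemma 1 gives $\sigma\ge0$ and makes each $\vartheta_j$ 1-Lipschitz.

For (a), let $\Omega$ be the disjoint union of $\mathcal X$ and the alphabets of the $Z_j$. Then

$$\mathbb E[\vartheta_j(X)U_j]=\mathbb E\big[(\vartheta_j(X)-\vartheta_j(Z_j))U_j\big]\le\frac{\mathbb E\,c(X,Z_j)}{\varepsilon r_j}.$$

Sum over $j$ and apply Claim 1. Conclude as in Theorem 1(b), with an optimal classifier on each part of $\Omega$.

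For (b), let $\Omega=\mathcal X$ and fix a $d$-optimal coupling $\Pi_j$ of $P_j$ and $P_X$. Then

$$\mathbb E[\vartheta_j(X)U_j]=\frac1\varepsilon\int\vartheta_j\,d(P_j-P_X)\le\frac1\varepsilon\int c\,d\Pi_j .$$

Sum over $j$, apply Claim 1, and take $c=d$. ∎

Part (b) is useful after training. Objectives such as the kernel discrepancy of [1] measure closeness in a weak sense. Two interleaved grids can be arbitrarily close in this sense while their total variation distance is one. Part (b) shows that groups close in $W_1$ can always be made uniformly fair by a small blind perturbation.

### 7.3 Computing the Encoder

Given the joint law, the encoders solve convex programs of size polynomial in $|\Omega|$ and $m$. Constraint (1) is linear in the channel. By Farkas' lemma, a linear inequality holds for all pseudometrics exactly when it is a nonnegative combination of their $O(|\Omega|^3)$ defining inequalities. Theorem 1 therefore asserts the feasibility of a linear program. Condition (8) is one linear matrix inequality, so Theorem 2 asserts the feasibility of a semidefinite program.

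For continuous data and a finite list of classification tasks, replace $X$ and $Z$ by their vectors of optimal predictions. These have finite alphabets and the same errors, and the replacement preserves fairness. The bounds do not depend on the length of the list.

If the underlying data is atomless, the encoder can also be deterministic, as in [1]. Given finitely many atomless finite measures and a randomized map into a finite set, some deterministic map produces the same image of each measure [22]. Apply this to the law of the underlying data restricted to each value of $(X,S)$. The joint law of $(X,S,Z')$ is preserved, and so are the fairness and classification guarantees.

## 8 Conclusion

We have shown that a blind encoder can reproduce the fairness of an aware one up to a relative error $\varepsilon$, at a bounded multiplicative cost on all tasks simultaneously. The cost does not depend on the data dimension. It grows at most logarithmically with the number of groups of a given minimum mass, and its order is optimal in every case of Table 1.

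Our results concern a known population. It remains open how many samples are needed to attain these prices when the joint law of data and attributes must be learned.
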